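# Learning Smooth Uncertainty Sets: Nearly Linear Sample Size via a Small Safety Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth uncertainty set bounds the pairwise differences of $n$ uncertain parameters. It can be fitted to data by multiplying the largest observed differences by a safety factor $\beta\ge1$. We ask how many observations guarantee that every solution of $m$ robust linear constraints is feasible with probability $1-p$, whatever the distribution. Although the set has order $n^2$ parameters, we prove that $O\big((n+\frac{m\log n}{\beta-1})/p\big)$ observations suffice. For $\beta\ge1+n^{-1/4}$ and $m\le n^{1+1/(4\beta)}$, this is optimal up to a constant among all procedures that overestimate the differences by at most a factor $\beta$. For all other values we determine the optimal sample size within a factor $\log n$. In particular, when $m=n$, (i) the sample size falls from order $n^2$ at $\beta=1$ to order $n\log n$ at every fixed $\beta>1$, and (ii) covering a new observation still takes order $n^2$ observations for every $\beta<3$.

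## 1 Introduction

Robust optimization protects a decision against every realization in an uncertainty set, and in practice this set must be estimated. This work concerns the amount of data needed when the set describes dependence through pairwise differences. We study robust problems

$$\min_{x\in\mathcal Z} f(x)\quad\text{subject to}\quad \delta^\top s_i(x)\le c_i(x),\qquad i\in[m],\ \forall\delta\in\mathcal U, \tag{1}$$

where $\mathcal U\subseteq\mathbb R^n$ and $[m]=\{1,\dots,m\}$. The set $\mathcal Z$ and the functions $f,s_i,c_i$ are arbitrary, so integer variables and affine decision rules are allowed.

Goldberg, Poss and Shtern (2025) take $\mathcal U$ to be a *smooth uncertainty set*: a box intersected with bounds $|\delta_u-\delta_v|\le\gamma_{uv}$ on the edges of a graph with vertex set $V=[n]$. To describe its data-driven form, for $S\subseteq\mathbb R^n$ let

$$w_{uv}(S)=\sup_{z\in S}|z_u-z_v|,\qquad w_{uv}(\emptyset)=0.$$

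These numbers satisfy the triangle inequality. Given a sample $S$, its smallest enclosing box $Q(S)$, and a *safety factor* $\beta\ge1$, define

$$\mathcal U_\beta(S)=\{\delta\in Q(S):\ |\delta_u-\delta_v|\le\beta\,w_{uv}(S)\ \ \forall u,v\in V\}. \tag{2}$$

Up to further enlargements, this is the set in their energy-consumption experiment. With $9835$ parameters and $84$ observations, they report $95\%$ cross-validated coverage at $\beta=100$. Their probability bounds assume a known covariance matrix and do not apply to (2). This raises the question that we answer: *how much data does the safety factor save?*

Let $P$ be the unknown distribution of $\delta$. Define

$$\operatorname{risk}_m(\mathcal U)=\sup P\{\delta:\ \delta^\top s_i>c_i\text{ for some }i\in[m]\},$$

where the supremum is over all systems of $m$ inequalities $\delta^\top s_i\le c_i$ that are valid on $\mathcal U$. Thus $\operatorname{risk}_m(\mathcal U)\le p$ means that every feasible solution of every problem (1) satisfies its constraints jointly with probability at least $1-p$.

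A large set has small risk, so conservatism must also be limited. Call $\mathcal U$ *$\beta$-tight* if $w_{uv}(\mathcal U)\le\beta\,w_{uv}(\operatorname{supp}P)$ for all $u,v$. The set (2) is $\beta$-tight almost surely. Let $N^*=N^*(n,m,\beta,p,\eta)$ be the least sample size for which some procedure, possibly randomized, has the following property: for every $P$, with probability at least $1-\eta$, it returns a $\beta$-tight set with $\operatorname{risk}_m\le p$. The returned set may have any shape.

Classical distribution-free bounds count dimensions. The scenario approach needs order $1/p$ observations per decision variable of a convex program (Campi and Garatti, 2008). For constraints affine in $\delta$, the number of variables can be replaced by $m(n+1)$ (Zhang et al., 2015). Fitting the set itself by a scenario program (Margellos et al., 2014) costs order $1/p$ observations per parameter, which is $n^2/p$ for (2). Calibrating a scale factor on held-out data avoids these counts (Hong et al., 2021), but gives no distribution-free bound on the resulting factor. Margins and scaling are known to reduce sample sizes under norm bounds (Lauer, 2023) or tail assumptions (Choi et al., 2024). We assume neither.

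The closest geometric result is due to White and Zhang (2026). They select few coordinates of a point set in $\ell_\infty$ so as to preserve its distances approximately, and bound their number using graphs without short cycles. Combined with sample compression, their selection bounds the probability that a new observation falls outside (2). That route gives order $n^2/p$ for all $\beta<3$, and we show that no argument based on coverage can do better.

Here we prove that feasibility can be guaranteed long before coverage. Section 2 derives a risk bound in which the dimension and the number of constraints enter additively, as $n+m\log n/(\beta-1)$ (Theorem 6). Section 3 gives lower bounds for arbitrary procedures and determines $N^*$ (Theorem 8). It also shows that inflating the convex hull of the data does not give a comparable saving. Section 4 concludes.

## 2 Probability Bounds

In this section we bound the risk of $\mathcal U_\beta(S)$ under a single assumption.

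**Assumption 1.** The sample $S$ consists of $N$ independent draws from a Borel probability measure $P$ on $\mathbb R^n$, where $n\ge2$.

We write $\Pr$ and $\mathbb E$ for probability and expectation over the sample and any auxiliary randomness, and $\log$ for the base-2 logarithm. All rules and procedures are understood to be measurable. Implicit constants are absolute unless a parameter is said to be fixed.

**Remark 1.** Enlarging a set cannot increase its risk. The bounds of this section therefore persist if the box is widened or some edges are dropped, even when these choices depend on the data.

### 2.1 Exceptional Sets

A *rule* assigns to each finite $S\subset\mathbb R^n$ a Borel set $A(S)$ disjoint from $S$. It has *order* $r$ if every $S$ has a subset $S^\circ$ of at most $r$ points such that $A(T)=A(S)$ whenever $S^\circ\subseteq T\subseteq S$. Orders add under unions of rules.

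For a Borel function $\phi$, the *exceedance set*
$$A_\phi(S)=\{\delta:\ \phi(\delta)>\max_{z\in S}\phi(z)\},$$
with $\max\emptyset=-\infty$, is a rule of order $1$. Hence the complement of $Q(S)$ is a rule of order $2n$.

The first lemma is an exponential-moment form of the stable compression bound of Bousquet et al. (2020).

**Lemma 1.** *A rule of order $r$ satisfies $\mathbb E\exp\big(NP(A(S))/2\big)\le4^r$.*

*Proof.* Let $I$ be a uniformly random subset of $[N]$, and let $S_I$ consist of the observations indexed by $I$. Set $Y=\exp\big((N-|I|)P(A(S_I))\big)$ if none of the other $N-|I|$ observations lies in $A(S_I)$, and $Y=0$ otherwise. Conditioning on $I$ and $S_I$, and using $e^t(1-t)\le1$, gives $\mathbb EY\le1$.

Now condition on the sample, and choose one index for each point of $S^\circ$. With probability at least $2^{-r}$, all these indices belong to $I$. In that event $A(S_I)=A(S)$ contains no observation, and $N-|I|$ has conditional mean at least $(N-r)/2$. By Jensen's inequality,
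$$\mathbb E[Y\mid\text{sample}]\ge2^{-r}e^{(N-r)P(A(S))/2}\ge(2\sqrt e)^{-r}e^{NP(A(S))/2}.$$
The claim follows since $2\sqrt e<4$. ∎

The next lemma makes many exceedance sets small at once by discarding one common region.

**Lemma 2.** *Fix Borel functions $\phi_1,\dots,\phi_M$ and numbers $q_1,\dots,q_M\ge0$. There is a Borel set $B$, depending on $S$ and $P$, such that*
$$P(A_{\phi_i}(S)\setminus B)\le\frac{q_i}{N}\quad\forall i\in[M],\qquad \mathbb E\,e^{NP(B)/4}\le\exp\Big(4\sum_{i}e^{-q_i/4}\Big).$$

*Proof.* For $I\subseteq[M]$, put $A_I=\bigcup_{i\in I}A_{\phi_i}(S)$ and $q(I)=\sum_{i\in I}q_i$. Let $I^*$ maximize $NP(A_I)-q(I)$, and take $B=A_{I^*}$. Comparing $I^*$ with $I^*\cup\{i\}$ gives the first inequality. Comparing it with $\emptyset$ gives $q(I^*)\le NP(B)$, so
$$e^{NP(B)/4}\le e^{NP(B)/2-q(I^*)/4}\le\sum_{I}e^{NP(A_I)/2-q(I)/4}.$$
By Lemma 1, the last sum has expectation at most $\sum_I4^{|I|}e^{-q(I)/4}=\prod_i(1+4e^{-q_i/4})$. ∎

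### 2.2 Covering a New Observation

For $R\ge1$, let $\operatorname{ex}_R(\nu)$ be the largest number of edges in a simple graph on $\nu$ vertices with no cycle of length at most $R+1$. Trees give $\operatorname{ex}_R(\nu)\ge\nu-1$. The Moore bound (Alon et al., 2002) gives
$$\operatorname{ex}_{2k-1}(\nu)\le\nu^{1+1/k}\qquad\text{for all integers }k\ge1. \tag{3}$$

The greedy selection and the cycle argument in the next proof are those of White and Zhang (2026, Section 3.2). We add only the observation that the selection defines a rule in the above sense.

**Lemma 3.** *For $W\subseteq V$ and $R\ge1$, there is a rule $A$ of order $\operatorname{ex}_R(|W|)$ such that every $\delta\notin A(S)$ satisfies $|\delta_u-\delta_v|\le R\,w_{uv}(S)$ for all $u,v\in W$.*

*Proof.* Start with $S^\circ=\emptyset$. Call $(z,u,v)\in S\times W\times W$ a candidate if $|z_u-z_v|>R\,w_{uv}(S^\circ)$. While candidates exist, choose one maximizing $|z_u-z_v|$, with ties broken lexicographically, and add $z$ to $S^\circ$. At termination, set
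$$A(S)=\{\delta:\ |\delta_u-\delta_v|>R\,w_{uv}(S^\circ)\text{ for some }u,v\in W\}.$$
This set is disjoint from $S$ and has the stated property. Deleting unselected points changes none of the choices, so it remains to bound $|S^\circ|$.

Let $(z^t,u_t,v_t)$ be the $t$th choice, and let $a_t=|z^t_{u_t}-z^t_{v_t}|$. The set of candidates only shrinks, so for $t<t'$,
$$R\,|z^t_{u_{t'}}-z^t_{v_{t'}}|<a_{t'}\le a_t.$$
In particular, the edges $\{u_t,v_t\}$ are distinct. Suppose they contain a cycle of length at most $R+1$, and let $t$ index its earliest edge. The triangle inequality for $z^t$ along the other edges gives $a_t<R\cdot a_t/R$, a contradiction. ∎

Two baseline bounds follow. The second requires no safety factor.

**Proposition 4.** *Fix $\beta\ge1$ and $\eta\in(0,1)$. Each of the following holds with probability at least $1-\eta$.*

1. $P(\delta\notin\mathcal U_\beta(S))\le\big(3\operatorname{ex}_\beta(n)+6n+2\ln\frac1\eta\big)/N$.
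2. $\operatorname{risk}_m(\mathcal U_\beta(S))\le\big(4mn\ln(n^2+n)+16+4\ln\frac1\eta\big)/N$.

*Proof.* By Lemma 3, the complement of $\mathcal U_\beta(S)$ is covered by a rule of order $\operatorname{ex}_\beta(n)+2n$. Lemma 1 and Markov's inequality give part 1.

For part 2 we may take $\beta=1$. The complement of $\mathcal U_1(S)$ is the union of the exceedance sets of the $n^2+n$ functions $\pm\delta_u$ and $\delta_u-\delta_v$. A basic optimal dual solution shows that each valid inequality is implied by at most $n$ defining inequalities. Hence the points violating $m$ valid inequalities are covered by $mn$ exceedance sets. Apply Lemma 2 with every $q_i=4\ln(n^2+n)$, and bound $P(B)$ by Markov's inequality. ∎

### 2.3 Satisfying $m$ Constraints

To violate an inequality valid on $\mathcal U_\beta(S)$, a point of the box must exceed the observed differences by a fraction $\beta-1$ in a weighted average over pairs. We therefore bound the *mean* overshoot of each pair.

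The difficulty is that, without tail assumptions, a rare overshoot can be arbitrarily large. The triangle inequality provides a trade-off. Informally, suppose that $v$ is about the $K$th nearest neighbor of $u$, and conversely. Outside a common exceptional set, the pair overshoots with probability about $(\log K)/N$, and by a factor of at most about $\log n/\log K$. The product does not depend on $K$.

The proof uses nested random vertex sets and distances to them, a device from the distance oracles of Thorup and Zwick (2005).

**Proposition 5.** *Let $N\ge3$, $N_0=\lfloor N/3\rfloor$, $\Lambda=\log(2n)$ and $\eta\in(0,1)$. With probability at least $1-\eta$, there is a Borel set $B\supseteq\mathbb R^n\setminus Q(S)$ such that*
$$P(B)\le\frac{56n+4\ln(2/\eta)}{N_0} \tag{4}$$
*and, for all $u,v\in V$,*
$$\int_{\mathbb R^n\setminus B}\big(|\delta_u-\delta_v|-w_{uv}(S)\big)_+\,dP(\delta)\le\frac{640\,\Lambda}{N_0}\,w_{uv}(S). \tag{5}$$

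*Proof.* Split the first $3N_0$ observations into batches $S_1,S_2,S_3$ of size $N_0$. Write $w=w(S)$ and $w'=w(S_1\cup S_2)$.

Put $K_l=2^{2^l-1}$, and let $L$ be the largest integer with $K_L\le n$, so that $2^L\le\Lambda$. Draw a uniformly random ordering $\pi$ of $V$, independently of the sample. For $0\le l\le L$, let $V_l$ consist of its first $\lceil n/K_l\rceil$ vertices. Then $V=V_0\supseteq\dots\supseteq V_L$ and $|V_l|\le2n/K_l$. We build one exceptional set from each batch.

**Step 1: pairs inside $V_l$.** Let $k_l=\lceil2\Lambda2^{-l}\rceil$ and $R_l=2k_l-1$. Then
$$1+3R_l\le12\Lambda2^{-l}+4\le16\Lambda2^{-l}. \tag{6}$$
Also $|V_l|^{1/k_l}\le2^{\Lambda/k_l}\le\sqrt{2K_l}$. By (3) and $\sum_lK_l^{-1/2}<2.2$,
$$\sum_{l=0}^L\operatorname{ex}_{R_l}(|V_l|)\le2\sqrt2\,n\sum_lK_l^{-1/2}\le7n.$$
Let $B_1$ be the union of $\mathbb R^n\setminus Q(S_1)$ and the sets given by Lemma 3 for $(V_l,R_l)$, $0\le l\le L$, evaluated at $S_1$. Given $\pi$, this is a rule of order $9n$. Lemma 1 and Jensen's inequality yield
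$$\mathbb E\big[e^{N_0P(B_1)/4}\mid\pi\big]\le2^{9n}. \tag{7}$$

**Step 2: attaching each vertex to $V_l$.** For $u\in V$ and $0\le l\le L$, define
$$\phi_{l,u}(\delta)=\min_{u'\in V_l}\max\{w_{uu'}(S_1),\,|\delta_u-\delta_{u'}|\},\qquad\rho_{l,u}=\min_{u'\in V_l}w'_{uu'}.$$
The functions $\phi_{l,u}$ depend only on $\pi$ and $S_1$. Let $D_{l,u}$ be the exceedance set of $\phi_{l,u}$ for $S_2$. Since $\phi_{0,u}\equiv0$, we have $D_{0,u}=\emptyset$. Taking $u'$ to be a minimizer in $\rho_{l,u}$ shows that $\phi_{l,u}\le\rho_{l,u}$ on $S_2$. Therefore
$$\phi_{l,u}(\delta)\le\rho_{l,u}\qquad\text{for }\delta\notin D_{l,u}. \tag{8}$$
Apply Lemma 2 to the functions with $l\ge1$, using $q_{l,u}=4l$. Since $4n\sum_{l\ge1}e^{-l}\le3n$, we obtain a set $B_2$ with
$$P(D_{l,u}\setminus B_2)\le\frac{4l}{N_0},\qquad\mathbb E\big[e^{N_0P(B_2)/4}\mid\pi,S_1\big]\le e^{3n}. \tag{9}$$

**Step 3: grading the pairs.** The radii $\rho_{l,u}$ are nondecreasing in $l$ and vanish at $l=0$. For $u\ne v$, let the *level* $\ell_{uv}$ be the largest $l\le L$ such that $\max\{\rho_{l,u},\rho_{l,v}\}\le w'_{uv}$. Levels do not depend on $S_3$.

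Let $F_{uv}$ be the exceedance set of $|\delta_u-\delta_v|$ for $S_3$. Lemma 2 with $q_{uv}=8\cdot2^{\ell_{uv}}$ gives a set $B_3$ with
$$P(F_{uv}\setminus B_3)\le\frac{8\cdot2^{\ell_{uv}}}{N_0},\qquad\mathbb E\big[e^{N_0P(B_3)/4}\mid\pi,S_1,S_2\big]\le e^{4Z}, \tag{10}$$
where $Z=\sum_{\{u,v\}}\exp(-2\cdot2^{\ell_{uv}})$.

To bound $Z$, fix the sample and average over $\pi$. If $\ell_{uv}=l<L$, then one endpoint, say $u$, satisfies $w'_{uv}<\rho_{l+1,u}$. In a fixed list of the vertices by nondecreasing $w'$-distance from $u$, the vertex $v$ then precedes every member of $V_{l+1}$. This set is uniformly random of size $\nu\ge n/K_{l+1}$. The expected number of vertices preceding all its members is $(n-\nu)/(\nu+1)\le K_{l+1}$.

Hence the expected number of pairs of level $l$ is at most $nK_{l+1}$. This also holds for $l=L$, because $n<K_{L+1}$. Consequently,
$$\mathbb E[Z\mid\text{sample}]\le\frac n2\sum_{l\ge0}(4/e^2)^{2^l}\le\frac n2,\qquad\text{so}\qquad\Pr[Z\le n\mid\text{sample}]\ge\frac12. \tag{11}$$

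**Step 4: proof of (5).** Let $B=B_1\cup B_2\cup B_3$. Fix $u\ne v$ and $\delta\notin B$. Let $l$ be the largest index in $\{0,\dots,\ell_{uv}\}$ with $\delta\notin D_{l,u}\cup D_{l,v}$. It exists because $l=0$ qualifies.

By (8) and $l\le\ell_{uv}$, there are $u',v'\in V_l$ such that each of
$$w_{uu'}(S_1),\quad|\delta_u-\delta_{u'}|,\quad w_{vv'}(S_1),\quad|\delta_v-\delta_{v'}|$$
is at most $w'_{uv}\le w_{uv}$. The triangle inequality gives $w_{u'v'}(S_1)\le3w_{uv}$. Since $\delta\notin B_1$, it follows that $|\delta_{u'}-\delta_{v'}|\le3R_lw_{uv}$. Thus, by (6),
$$|\delta_u-\delta_v|-w_{uv}\le(1+3R_l)\,w_{uv}\le16\Lambda2^{-l}w_{uv}.$$
The left side can be positive only if $\delta\in F_{uv}$. Moreover, either $l=\ell_{uv}$ or $\delta\in D_{l+1,u}\cup D_{l+1,v}$. So, outside $B$,
$$\big(|\delta_u-\delta_v|-w_{uv}\big)_+\le16\Lambda w_{uv}\Big(2^{-\ell_{uv}}\mathbf 1_{F_{uv}}+\sum_{t=1}^L2^{1-t}\big(\mathbf 1_{D_{t,u}}+\mathbf 1_{D_{t,v}}\big)\Big).$$
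By (9) and (10), the expression in parentheses has integral at most $(8+16\sum_{t\ge1}t2^{-t})/N_0=40/N_0$ over $\mathbb R^n\setminus B$. This proves (5) for every ordering $\pi$.

**Step 5: proof of (4).** Applying (10), (9) and (7) in turn gives
$$\mathbb E\big[\mathbf 1_{\{Z\le n\}}\,e^{N_0P(B)/4}\big]\le e^{4n}e^{3n}2^{9n}\le e^{14n}.$$
By Markov's inequality, the probability that $Z\le n$ and (4) fails is at most $\eta/2$. Let $\mathcal F$ be the event that (4) fails for every ordering. It depends only on the sample, so (11) gives
$$\tfrac12\Pr[\mathcal F]\le\Pr[\mathcal F,\ Z\le n]\le\eta/2.$$
Outside $\mathcal F$, some ordering yields a set satisfying both (4) and (5). ∎

The batches and the ordering occur only in the analysis. Linear programming duality now gives the main upper bound for the unmodified set (2).

**Theorem 6.** *Let $N\ge3$ and $\eta\in(0,1)$. With probability at least $1-\eta$, simultaneously for all $m\ge1$ and $\beta>1$,*
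$$\operatorname{risk}_m(\mathcal U_\beta(S))\le\frac1{\lfloor N/3\rfloor}\left(56n+\frac{640\,m\log(2n)}{\beta-1}+4\ln\frac2\eta\right).$$

*Proof.* Take $B$ from Proposition 5, write $w=w(S)$, and let $\delta^\top s\le c$ be valid on the nonempty polytope $\mathcal U_\beta(S)$. Dualize the difference constraints, and add the two multipliers belonging to each pair. This gives numbers $\mu_{uv}\ge0$ such that
$$\delta^\top s-c\le\sum_{\{u,v\}}\mu_{uv}\big(|\delta_u-\delta_v|-\beta w_{uv}\big)\qquad\forall\delta\in Q(S).$$
Put $M=\sum\mu_{uv}w_{uv}$ and $\psi(\delta)=\sum\mu_{uv}(|\delta_u-\delta_v|-w_{uv})_+$. Every violating point outside $B$ lies in $Q(S)$, and so has $\psi(\delta)>(\beta-1)M$. By (5), the integral of $\psi$ outside $B$ is at most $640\Lambda M/N_0$.

If $M=0$, these violating points have probability zero. Otherwise Markov's inequality bounds their probability by $640\Lambda/((\beta-1)N_0)$. Sum over the $m$ inequalities and add $P(B)$ once. ∎

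**Remark 2.** The event in Theorem 6 does not depend on $\beta$ or on problem (1). Both may therefore be chosen after seeing the data.

## 3 Lower Bounds and the Optimal Sample Size

We now compare these bounds with what an arbitrary procedure can achieve. Throughout this section, $n\ge6$, $0<p\le1/8$ and $0<\eta\le1/3$.

### 3.1 Constructing Hard Distributions

The construction hides random bits in the distribution so that any tight set of small risk reveals most of them. It uses distance functions in a graph without short cycles, as in White and Zhang (2026), and the binary labeling that Littlestone (1988) used for sparse disjunctions. The final estimate follows Ehrenfeucht et al. (1989).

**Lemma 7.** *Let $m',k,j,h$ be positive integers with $m'\le m$ and $h-1>k(\beta-1)$. Suppose that a graph $H$ on $V$ has no cycle of length at most $h$, and is the edge-disjoint union of $m'$ stars with $k2^j$ edges each. Then*
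$$N^*\ge\frac{m'kj}{64p}.$$
*In addition, $N^*\ge\frac1{4p}\ln\frac1{2\eta}$ for all $m$ and $\beta$.*

*Proof.* Split each star into $k$ blocks of $2^j$ edges, and label the edges of each block by $\{0,1\}^j$. An *item* is a pair $(b,t)$, where $b$ is a block and $t\in[j]$. There are $d=m'kj$ items.

Given $\sigma\in\{0,1\}^d$, associate a point $z^{b,t}$ with each item as follows. Delete from $H$ the edges of block $b$ whose label has $t$th bit $\sigma_{b,t}$. If $u$ is the center of the star containing $b$, put
$$z^{b,t}_v=\min\{h,\operatorname{dist}(u,v)\},$$
with distance measured in the remaining graph. This point changes by at most $1$ along every surviving edge. It equals $0$ at $u$, and $1$ at each leaf of that star whose edge survives. It equals $h$ at each leaf whose edge was deleted, since a shorter path would close a cycle of length at most $h$.

Let $P_\sigma$ draw the point of each item with probability $8p/d$, and the origin with the remaining probability.

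A vector $\xi\in\{0,1\}^d$ selects one edge from each block $b$, namely the edge labeled $(\xi_{b,t})_{t\in[j]}$. For a set $\mathcal U$, let $X(\mathcal U)$ consist of those $\xi$ whose selected edges all satisfy $w_{uv}(\mathcal U)\le\beta$. Write $\bar\sigma$ for the bitwise complement of $\sigma$. We make two observations.

First, the edges selected by $\bar\sigma$ are never deleted. Hence $\bar\sigma\in X(\mathcal U)$ whenever $\mathcal U$ is $\beta$-tight for $P_\sigma$.

Second, let $\xi\in X(\mathcal U)$. For each star, with center $u$ and selected leaves $v_1,\dots,v_k$, the inequality
$$\sum_{i=1}^k(\delta_{v_i}-\delta_u)\le\beta k$$
is valid on $\mathcal U$. If $\xi_{b,t}=\sigma_{b,t}$, then $z^{b,t}$ violates the inequality of its star, because the left side equals $h+k-1>\beta k$. Therefore
$$\operatorname{risk}_m(\mathcal U)\ge\frac{8p}{d}\,\|\xi-\bar\sigma\|_1.$$

Given the output $\mathcal U$ of a procedure, let $\hat\xi$ be the lexicographically first element of $X(\mathcal U)$, or $0$ if there is none. If the procedure succeeds, the two observations give $\|\hat\xi-\bar\sigma\|_1\le d/8$.

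Now draw $\sigma$ uniformly, and let $N\le d/(64p)$. The expected number of draws of items is at most $d/8$. So, with probability at least $3/4$, at least half of the items are never drawn. Condition on the sequence of draws, the bits of the drawn items, and the randomness of the procedure. Then $\hat\xi$ is fixed, while the other bits remain independent and uniform. With probability at least $1/2$, the vectors $\hat\xi$ and $\bar\sigma$ differ in at least half of those bits. Thus $\|\hat\xi-\bar\sigma\|_1\ge d/4$ with probability at least $3/8>\eta$, and the procedure misses the required confidence for some $\sigma$.

For the last claim, take a star with two edges, $k=j=1$ and $h>\beta$, and give its single item probability $2p$. Success now requires $\hat\xi=\bar\sigma$. The failure probability is therefore at least $\frac12(1-2p)^N\ge\frac12e^{-4pN}$. ∎

### 3.2 Matching the Upper Bounds

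Define
$$\Phi=\min\Big\{\operatorname{ex}_\beta(n),\ \ mn\log n,\ \ n+\frac{m\log n}{\beta-1}\Big\},$$
where division by zero gives $+\infty$.

**Theorem 8.**

1. *For all $m\ge1$ and $\beta\ge1$,*
$$\Omega\Big(\frac{\Phi/\log n+\log(1/\eta)}p\Big)\le N^*\le O\Big(\frac{\Phi+\log(1/\eta)}p\Big).$$
2. *If $\beta\ge1+n^{-1/4}$ and $m\le n^{1+1/(4\beta)}$, then*
$$N^*=\Theta\Big(\frac1p\Big(n+\frac{m\log n}{\beta-1}+\log\frac1\eta\Big)\Big).$$
3. *If $m\ge\operatorname{ex}_\beta(n)$, or if $\beta=1$ and $m\ge n$, then*
$$N^*=\Theta\Big(\frac1p\Big(\operatorname{ex}_\beta(n)+\log\frac1\eta\Big)\Big).$$

*All the upper bounds are attained by $\mathcal U_\beta(S)$.*

*Proof.* The upper bounds follow from Proposition 4 and Theorem 6, since $\operatorname{risk}_m(\mathcal U)\le P(\delta\notin\mathcal U)$ and $\operatorname{ex}_\beta(n)\ge n-1$. Lemma 7 supplies the term $\log(1/\eta)$ in the lower bounds. The other terms come from two applications of the same lemma.

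First, a single star has no cycles. Taking $m'=j=1$, $k=\lfloor(n-1)/2\rfloor$ and $h$ sufficiently large gives
$$pN^*=\Omega(n). \tag{12}$$

Second, let $g=\operatorname{ex}_\beta(n)$ and $h=\lfloor\beta\rfloor+1$. Let $\kappa$ be the largest integer with $\kappa(\beta-1)<\lfloor\beta\rfloor$, with $\kappa=\infty$ if $\beta=1$. We have $\kappa\ge1$ and $\kappa+1\ge\lfloor\beta\rfloor/(\beta-1)$. From these inequalities and the definition,
$$\kappa\ge\frac{\beta}{4(\beta-1)},\qquad\text{and}\qquad\kappa\ge2\ \Rightarrow\ \beta<2. \tag{13}$$
From a graph attaining $g$, repeatedly remove stars with $k2^j$ edges. When none is left, fewer than $k2^jn/2$ edges remain. If $k2^jn\le g$, at least $g/(k2^{j+1})$ stars have been removed. Lemma 7 then yields
$$64\,pN^*\ge kj\min\Big\{m,\frac g{k2^{j+1}}\Big\}\qquad\text{whenever }k\le\kappa\text{ and }k2^jn\le g. \tag{14}$$

**Proof of parts 1 and 3.** We claim that $pN^*=\Omega(\Psi)$, where
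$$\Psi=\min\Big\{g,\ mn,\ n+\frac{m\beta}{\beta-1}\Big\}.$$
If $g<2n$, this follows from (12). Otherwise, use (14) with $j=1$ and $k=\min\{\kappa,\lfloor g/(2n)\rfloor\}$ to get $pN^*=\Omega(\min\{mk,g\})$. If $k=\kappa$, the claim follows from (12) and (13). If $k<\kappa$, then $\beta<2$, so $g=\binom n2$ and $k=\lfloor(n-1)/4\rfloor=\Omega(n)$. The claim follows again.

Part 1 holds because $\Phi\le\Psi\log n$. Under either hypothesis of part 3, $\Psi=g$.

**Proof of part 2.** We use the classical estimate $g\ge n^{1+1/\beta}/12$, whose proof we recall. Put $\Delta=n^{1/\lfloor\beta\rfloor}$. If $\Delta<2$, a tree suffices. Otherwise, include each edge independently with probability $\Delta/n$. The expected number of cycles of length at most $h$ is at most $\sum_{i=3}^h\Delta^i/6\le n\Delta/3$. Deleting one edge from each leaves at least $(n-1)\Delta/2-n\Delta/3\ge n\Delta/12$ edges in expectation.

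By (13), either $\kappa=1$, or $\beta<2$ and $\kappa<1/(\beta-1)\le n^{1/4}$. In both cases $\kappa\le n^{1/(2\beta)}$, so
$$\frac g{\kappa\max\{m,n\}}\ge\frac{n^{1/(4\beta)}}{12}. \tag{15}$$

Suppose that $\log n\ge48\beta$. Take $k=\kappa$ and $j=\lfloor\frac{\log n}{4\beta}\rfloor-5\ge\frac{\log n}{8\beta}$. By (15), $k2^{j+1}\max\{m,n\}\le g$. Thus (14) and (13) give
$$64\,pN^*\ge m\kappa j\ge\frac{m\log n}{32(\beta-1)},$$
and we combine this with (12).

Suppose instead that $\log n<48\beta$. Then $n+\frac{m\log n}{\beta-1}\le48\big(n+\frac{m\beta}{\beta-1}\big)$. By (13), (15) and $\kappa\le n$,
$$n+\frac{m\beta}{\beta-1}\le n+4m\kappa\le\min\{60g,\,5mn\}.$$
Hence $n+\frac{m\log n}{\beta-1}=O(\Psi)$, and the preceding claim applies. ∎

A set that covers probability $1-p$ has $\operatorname{risk}_m\le p$ for every $m$. Part 3 and Proposition 4 therefore also determine the optimal sample size for coverage by a $\beta$-tight set. It is $\Theta\big((\operatorname{ex}_\beta(n)+\log(1/\eta))/p\big)$.

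Table 1 compares the two tasks, using the known orders of $\operatorname{ex}_\beta(n)$ (see Füredi and Simonovits, 2013).

| Safety factor | Satisfying $m=n$ constraints | Covering a new observation |
|---|---|---|
| $\beta=1$ | $n^2$ | $n^2$ |
| fixed $\beta\in(1,3)$ | $n\log n$ | $n^2$ |
| fixed $\beta\in[3,5)$ | $n\log n$ | $n^{3/2}$ |
| fixed $\beta\in[5,7)$ | $n\log n$ | $n^{4/3}$ |
| $\beta=\log n$ | $n$ | $n$ |

*Table 1: Exact order of the optimal sample size for fixed $p$ and $\eta$.*

**Example 1.** The transshipment model of Goldberg et al. (2025) has $n$ retailers and $m=\Theta(n)$ robust constraints. With affine decision rules it has $\Theta(n^2)$ variables. The three dimension counts recalled in Section 1 all prescribe order $n^2/p$ observations. By Theorem 6, order $(n\log n)/p$ observations suffice once the observed differences are increased by ten percent, for any demand distribution.

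### 3.3 Comparison with the Inflated Convex Hull

The scenario approach amounts to using the convex hull of $S$ as the uncertainty set. Its enlargement $\mathcal C_\beta(S)=\beta\operatorname{conv}(S\cup-S)$ is also $\beta$-tight, so it is a natural competitor to (2). For fixed $\beta$, however, it needs order $mn$ observations up to a logarithm.

**Proposition 9.** *Let $k=\lfloor n/(18\beta^2\ln(4m^2n))\rfloor$ and $1\le N\le mk/(64p)$. For some $P$, we have $\operatorname{risk}_m(\mathcal C_\beta(S))\ge4p$ with probability at least $3/8$.*

*Proof.* Draw $mk$ independent uniform vectors $z^t\in\{-1,1\}^n$, arranged in $m$ groups of $k$. Let $P$ draw each with probability $8p/(mk)$, and the origin otherwise. As in Lemma 7, with probability at least $3/4$, at least half of the indices are never drawn.

Condition on the drawn indices. Let $T_i$ be the set of undrawn indices in group $i$, and put $s_i=\sum_{t\in T_i}z^t$. For all $i$ and $t$, the quantity $s_i^\top z^t-n\mathbf 1_{\{t\in T_i\}}$ is a sum of at most $kn$ independent signs. By Hoeffding's inequality, its absolute value exceeds $n/(3\beta)$ with probability at most $2e^{-n/(18\beta^2k)}\le1/(2m^2n)$.

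With probability at least $1/2$, none of these $m^2k$ events occurs. In that case, $\delta^\top s_i\le n/3$ is valid on $\mathcal C_\beta(S)$ and is violated by every $z^t$ with $t\in T_i$. Averaging over the vectors gives a fixed distribution with the required property. ∎

## 4 Summary and Conclusion

We have quantified the trade-off between data and conservatism for smooth uncertainty sets. With a safety factor $\beta>1$, order $(n+m\log n/(\beta-1))/p$ observations guarantee joint feasibility for $m$ robust constraints. The bound holds for every distribution and every number of decision variables, and it is optimal in the range of part 2 of Theorem 8. Coverage is governed instead by extremal graphs without short cycles. Tuning $\beta$ by coverage can therefore demand a much larger factor than feasibility requires.

Three limitations remain. The constants in Theorem 6 have not been optimized, so its numerical advantage over parameter counting appears only for very large $n$. Outside the ranges in parts 2 and 3 of Theorem 8, our bounds may differ by a factor $\log n$. Finally, the lower bounds concern a guarantee for all robust-feasible solutions, and the optimal solution of one particular problem may need less data.
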